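\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{{\sc Remark}}[section]
\newtheorem{example}{Example}[section]
\newcommand{\xs}{x^{\ast}}
\newcommand{\txs}{\tilde{x}^{\ast}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tG}{\widetilde{G}}

\title{Perturbation bounds for the extinction probability of\\
a Markovian binary tree that persist at criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-14mm}
\begin{abstract}
Guo, Cai, Qian and Xu bounded the change in the extinction probability of a
supercritical positive regular Markovian Binary Tree (MBT) under perturbations
whose admissible size tends to zero at criticality. We give a bound that applies
whenever theirs does and is strictly smaller for every nonzero perturbation. For
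positive regular trees we also give bounds that hold for perturbations of every
size, with constants depending only on the number $n$ of phases and on a measure
of irreducibility. In particular, the condition number stays bounded near an
irreducible critical tree, which those authors observed numerically but could
not prove. Finally, we drop irreducibility and assume that every phase has death
probability at least $\alpha$, where $0<\alpha\le1/4$. The largest change that a
perturbation of norm at most $\delta$ can cause is then
$\min\{1,\alpha^{-1}(\alpha\delta)^{1/(2^n-1)}\}$, up to absolute constant
factors.

\vspace{2mm}\noindent\textbf{Keywords.} perturbation analysis, Markovian binary
tree, quadratic vector equation, condition number, H\"older continuity
\end{abstract}

\section{Introduction}\label{sec:intro}

We begin with the notation. Inequalities between vectors or matrices are
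understood entrywise, and so are their absolute values, maxima and minima.
Throughout, $\|\cdot\|$ is the infinity-norm, $\rho(\cdot)$ is the spectral
radius and $\otimes$ is the Kronecker product. All entries of the vector $e$
equal $1$, and $e_j$ is the $j$-th unit vector.

A Markovian Binary Tree (MBT) is a branching process with $n$ phases
\cite{bean}. An individual in phase $i$ either dies, with probability $a_i$, or
is replaced by two individuals in phases $j$ and $k$, with probability
$b_{ijk}$. Put $a=[a_i]$, and let $B\in\mathbb{R}^{n\times n^2}$ have the entry
$b_{ijk}$ in position $(i,n(j-1)+k)$. Thus an MBT is specified by a pair $(a,B)$
with
\begin{equation}\label{mbt}
a\ge0,\qquad B\ge0,\qquad a+B(e\otimes e)=e .
\end{equation}
Its extinction probability $\xs$ is the minimal nonnegative solution of the
Quadratic Vector Equation (QVE)
\begin{equation}\label{qve}
x=f(x):=a+B(x\otimes x).
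\end{equation}
Let $R=B(I\otimes e+e\otimes I)$. The tree is {\em subcritical}, {\em critical}
or {\em supercritical} according as $\rho(R)<1$, $\rho(R)=1$ or $\rho(R)>1$.
Following \cite{guo}, we call it {\em positive regular} if $R$ is irreducible,
and we abbreviate ``supercritical positive regular MBT'' to SPR-MBT. A positive
regular tree has $\xs<e$ if $\rho(R)>1$, and $\xs=e$ otherwise
\cite[Section V.3]{athreya}. Algorithms for $\xs$ can be found in
\cite{bean,newton,perron,poloni}.

Let $(\tilde a,\widetilde B)$ be a second MBT with $n$ phases. Its data carry a
tilde, and we write
\begin{gather*}
\delta=\|\widetilde B-B\|,\qquad b=\|B\|,\qquad \tilde b=\|\widetilde B\|,\qquad
d=\|e\otimes e-\xs\otimes\xs\|,\\
L=I-B(\xs\otimes I+I\otimes\xs),\qquad \ell=\|L^{-1}\|.
\end{gather*}
The main theorem of Guo, Cai, Qian and Xu \cite[Theorem 2.1]{guo} can be stated
as follows. Suppose that both trees are SPR-MBTs, that
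\begin{equation}\label{old1}
\|\xs\|\delta+\sqrt{\tilde b d\delta}\le\frac1{2\ell},
\end{equation}
and that the smaller root $\xi_*$ of
\begin{equation}\label{oldeq}
\ell d\delta+2\ell\delta\|\xs\|\,\xi+\ell\tilde b\,\xi^2=\xi
\end{equation}
satisfies
\begin{equation}\label{old2}
\xi_*<\min\{1-\|\xs\|,\ 1-\|e-\xs\|\}.
\end{equation}
Then $\|\txs-\xs\|\le\xi_*$. These hypotheses force $\delta<2(\rho(R)-1)$ (see
Remark~\ref{rem:crit}), so the theorem says little about trees that are close to
critical. Nevertheless, in the experiments of \cite{guo} the first order
coefficient $\ell d$ remains moderate while $\ell$ blows up. A proof of this
behavior is left open in \cite[Remark 2.1]{guo}.

Related bounds are known for other classes of equations. Najafi Kalyani and
Poloni \cite{kalyani} give a componentwise bound for general QVEs, which requires
a small perturbation and degenerates as $L$ becomes singular. They remove the
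degeneracy for multilinear PageRank, where the constraint is on the column sums
of $B$ rather than on its row sums. For positive polynomial systems, Esparza,
Kiefer and Luttenberger \cite{ekl} show that errors propagate between strongly
connected components with at worst a square root, with a constant depending on
the system. For probabilistic systems, Etessami, Stewart and Yannakakis
\cite{esy13} obtain linear bounds in the noncritical case and iterated square
roots in general, with constants that are exponential in the bit size of the
coefficients.

In this paper the perturbed tree is an arbitrary MBT. It may be reducible,
critical or subcritical. We prove three results.
\begin{enumerate}
\item If $\xs<e$, there is an explicit bound $\zeta_*$ whose only condition is
that it be defined and at most $1/3$. Under the hypotheses of \cite{guo} this
condition holds, and $\zeta_*<\xi_*$ for $\delta>0$ (Theorem~\ref{thm1}).
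\item For an SPR-MBT and {\em every} $\delta$,
\[
\|\txs-\xs\|\le \ell d\,\delta+192\,n\gamma^{-7}\delta^2,
\qquad 1\le\ell d\le4\gamma^{-2},
\]
where $\gamma>0$, defined in \eqref{gamma}, measures the irreducibility of $R$
and does not degenerate at an irreducible critical tree (Theorem~\ref{thm2}).
This answers the question of \cite{guo}. Example~\ref{ex2} shows that $\ell d$
can be unbounded near a reducible critical tree.
\item For every MBT with $a\ge\alpha e$, $\alpha>0$, and every $\delta$,
\[
\|\txs-\xs\|\le64\,\alpha^{-1}(\alpha\delta)^{1/(2^n-1)} .
\]
For $\alpha\le1/4$ this bound, truncated at $1$, is optimal up to an absolute
constant, simultaneously in $n$, $\alpha$ and $\delta$. A version of the upper
bound holds for every MBT with $\xs>0$ (Theorem~\ref{thm3}).
\end{enumerate}

Several ingredients come from earlier work. We use the equation for the survival
probability $e-\xs$, as Meini and Poloni do \cite{perron}. The use of $e-\xs$ as
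a test vector, and the comparison of its entries along paths, are taken from
\cite[Lemmas 3.5 and 3.10]{esy12}. Our splitting of $L^{-1}e$ is close in spirit
to the splitting of an inverse M-matrix into a rank one part and a bounded part
in \cite{kalyani}. Chains of critical equations are the familiar source of
repeated square roots \cite{ekl,esy13}.

The three bounds are derived in Section~\ref{sec:bound}. Section~\ref{sec:ex}
tests them on examples that can be analyzed exactly, and
Section~\ref{sec:concl} concludes.

\section{The perturbation bounds}\label{sec:bound}

All our bounds come from explicit sub- and supersolutions of the perturbed
equation. The case $\delta=0$ is trivial, so we assume $\delta>0$ in the proofs.
By \eqref{mbt}, $b\le1$, $\tilde b\le1$ and $\delta\le2$.

\subsection{Preliminary}

Put $y=e-\xs$, $m=\min_i y_i$ and $M=\|y\|$. Define
\begin{gather*}
Q(u,v)=\tfrac12B(u\otimes v+v\otimes u),\qquad \psi(t)=t(2-t),\\
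G(z)=e-f(e-z)=B\big(e\otimes e-(e-z)\otimes(e-z)\big)=Rz-Q(z,z).
\end{gather*}
Then $d=\psi(M)$ and $G(y)=y$. The map $G$ is monotone on $\{z:z\le e\}$, and it
sends $[0,1]^n$ into itself. We have $Rv=2Q(e,v)$, and $L=I-J$ with
$Jv=2Q(\xs,v)$. The following relations are checked by direct computation:
\begin{gather}
Ry=y+Q(y,y),\qquad Ly=Q(y,y),\label{basic}\\
G(u+w)=G(u)+2Q(e-u,w)-Q(w,w),\label{taylor}\\
G(sv)=sG(v)+s(1-s)Q(v,v)\qquad(s\in\mathbb{R}),\label{ray}\\
|\tG(z)-G(z)|\le\delta\,\psi(\|z\|)\,e\le\delta\min\{1,2\|z\|\}\,e
\qquad(0\le z\le e).\label{pert}
\end{gather}
The first lemma is a comparison principle. Its part (i) is standard; see, e.g.,
\cite{poloni}.

\begin{lemma}\label{lem:comp}
For every MBT the following statements hold.
\begin{enumerate}
\item[\rm(i)] If $0\le z\le e$ and $G(z)\ge z$, then $y\ge z$.
\item[\rm(ii)] If $0<z\le e$ and $G(z)\le z$, then $y\le z$.
\end{enumerate}
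\end{lemma}

\begin{proof}
(i) The iterates $f^k(0)$ increase to $\xs$. Since $f(e-z)\le e-z$, they all lie
below $e-z$.

(ii) Suppose that $\lambda=\max_j y_j/z_j>1$, with the maximum attained at $i$.
Let $u=y/\lambda$, so that $u\le z$, $u<e$ and $u_i=z_i$. By \eqref{ray},
$G(u)=u+(\lambda-1)Q(u,u)$. Hence
\[
z_i=u_i\le G_i(u)\le G_i(z)\le z_i .
\]
Equality holds throughout, and so $Q_i(u,u)=0$. As $y_i>0$, some $b_{ijk}$ is
positive. For these indices $u_ju_k=0$, say $u_j=0$. Because $z_j>0$ and
$u_k<1$,
\[
(1-z_j)(1-z_k)\le(1-z_j)(1-u_k)<(1-u_j)(1-u_k).
\]
This gives $G_i(u)<G_i(z)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:est}
Assume $\xs<e$. Then
\begin{equation}\label{Qyy}
\frac{m^2}2\,e\le\frac m2\,y\le Q(y,y)\le bM^2e .
\end{equation}
Moreover, $L^{-1}$ exists and is nonnegative, and the vector $h=L^{-1}e$
satisfies
\begin{equation}\label{hy}
\|h\|=\ell,\qquad \frac{y}{bM^2}\le h\le\frac{2y}{m^2}.
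\end{equation}
\end{lemma}

\begin{proof}
From $y_jy_k\ge\frac m2(y_j+y_k)$ we get
$Q(y,y)\ge\frac m2Ry\ge\frac m2y$. The other inequalities in \eqref{Qyy} are
clear. By \eqref{basic}, $Jy<y$, so $\rho(J)<1$ and $L^{-1}\ge0$. Applying
$L^{-1}$ to \eqref{Qyy} and using $L^{-1}Q(y,y)=y$ gives \eqref{hy}.
\end{proof}

\subsection{A perturbation bound for a given tree}

In this subsection $\xs<e$; irreducibility is not needed. We remove from $h$ the
largest multiple of $y$ that leaves it nonnegative:
\[
\mu=\min_i\frac{h_i}{y_i},\qquad p=h-\mu y\ge0,\qquad \sigma=\|p\|.
\]
These definitions and \eqref{hy} give
\begin{equation}\label{mus}
b\mu M^2\ge1,\qquad \mu M\le\ell\le\mu M+\sigma,\qquad \ell-\sigma\ge\mu m>0 .
\end{equation}
Set
\[
\theta=\frac Mm,\qquad c_1=\max\{\mu M^2,\ 2(1-M)\sigma\},\qquad
c_2=b\sigma\Big(2-\frac\sigma\ell\Big).
\]
The equation that will replace \eqref{oldeq} is
\begin{equation}\label{neweq}
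\ell d\delta+c_1\delta\,\zeta+c_2\,\zeta^2=\zeta .
\end{equation}
Once $\xs$ is known, its coefficients cost one linear solve, just as $\ell$ does.
We proceed in three steps.
\begin{description}
\item[Step 1.] Rescale $y$ to obtain a bound valid for all $\delta$.
\item[Step 2.] Combine a rescaling with a move along $p$ to obtain the bound
given by \eqref{neweq}.
\item[Step 3.] Compare \eqref{neweq} with \eqref{oldeq}.
\end{description}

\begin{lemma}\label{lem:global}
If $\xs<e$, then every perturbed MBT satisfies $|\ty-y|\le ty$, where
$t=4M\delta/m^2$.
\end{lemma}

\begin{proof}
By \eqref{Qyy}, $tQ(y,y)\ge2\delta Me$. For the lower bound on $\ty$ we may
assume $t<1$. For $z=(1-t)y$, relation \eqref{ray} gives
\[
G(z)-z=(1-t)\,t\,Q(y,y)\ge2\delta\|z\|e .
\]
Thus $\tG(z)\ge z$ by \eqref{pert}, and $\ty\ge z$ by Lemma~\ref{lem:comp}(i).

For the upper bound let $s=1+t$, $s_0=\min\{s,1/M\}\ge1$ and $z=\min\{sy,e\}$.
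Then $s_0y\le z\le sy$ and $\|z\|=s_0M$. Using \eqref{taylor} at $u=s_0y$, and
then \eqref{basic}, we find
\begin{align*}
G(z)&\le G(s_0y)+2(s-s_0)Q(e-s_0y,y)\\
&=sy-\big[s_0t+(s-s_0)(s_0-1)\big]Q(y,y)\le sy-2\delta\|z\|e .
\end{align*}
Hence $\tG(z)\le sy$. Since also $\tG(z)\le e$, we have $\tG(z)\le z$, and
Lemma~\ref{lem:comp}(ii) gives $\ty\le z$.
\end{proof}

\begin{lemma}\label{lem:local}
If $\xs<e$ and $\zeta\in[0,1/3]$ solves \eqref{neweq}, then
$\|\ty-y\|\le\zeta$.
\end{lemma}

\begin{proof}
For real $\tau$ consider the curve
\[
z(\tau)=(1+\tau\mu)(y+\tau p)=y+\tau h+\tau^2\mu p .
\]
Let $v=y+\tau p$. By \eqref{taylor}, $v-G(v)=\tau Lp+\tau^2Q(p,p)$. We now apply
\eqref{ray} with $s=1+\tau\mu$ and use $Lp+\mu Q(y,y)=Lh=e$. The result is
\begin{equation}\label{key}
z(\tau)-G(z(\tau))=(1+\tau\mu)\Big\{\tau e+
\tau^2\big[2\mu Q(y,p)+(1+\tau\mu)Q(p,p)\big]\Big\}.
\end{equation}

\medskip\noindent{\em The lower bound on $\ty$.}
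Let $\tau=\zeta/\ell$ and $s=1-\tau\mu$. If $s\le0$, then
$y\le\tau\mu y\le\tau h\le\zeta e$, and there is nothing to prove. So let $s>0$,
and put $z=z(-\tau)$ and $z^+=\max\{z,0\}$. Note that $z^+\le sy$. Since
$h\le\ell e$ and $0\le p\le\sigma e\le\ell e$, we have
\[
h_jp_k+h_kp_j-p_jp_k\le\ell^2-(\ell-p_j)(\ell-p_k)\le\sigma(2\ell-\sigma).
\]
Therefore
\[
2\mu Q(y,p)+sQ(p,p)\le2Q(h,p)-Q(p,p)\le\ell c_2e .
\]
Also $G(z^+)\ge G(z)$ and $\psi(\|z^+\|)\le\psi(sM)=s(d+\tau\mu M^2)$. By
\eqref{key} at $-\tau$ and \eqref{pert},
\begin{align*}
\tG(z^+)-z&\ge s\big[\tau-\ell c_2\tau^2-\delta(d+\tau\mu M^2)\big]e\\
&=\frac s\ell\big[\zeta-c_2\zeta^2-\ell d\delta-\mu M^2\delta\zeta\big]e\ge0 .
\end{align*}
As $\tG(z^+)\ge0$, it follows that $\tG(z^+)\ge z^+$. Lemma~\ref{lem:comp}(i)
yields $\ty\ge z\ge y-\tau h\ge y-\zeta e$.

\medskip\noindent{\em The upper bound on $\ty$ when $M+\zeta\le1$.}
Choose $\tau\ge0$ with $\ell\tau+\mu\sigma\tau^2=\zeta$, and put $s=1+\tau\mu$
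and $z=z(\tau)$. Then $0<y\le z\le y+\zeta e\le e$, and \eqref{key} gives
$z-G(z)\ge s\tau e$. The number $\nu=\|y+\tau p\|$ lies in $[M,M+\tau\sigma]$.
By the concavity of $\psi$,
\[
\psi(\|z\|)=\psi(s\nu)\le s\psi(\nu)\le s\big(d+2(1-M)\sigma\tau\big)
\le s(d+c_1\tau).
\]
Hence $z-\tG(z)\ge s(\tau-d\delta-c_1\delta\tau)e$. From \eqref{mus} we have
$\mu/\ell^2\le1/(\mu M^2)\le b$, and clearly $b\sigma\le c_2$. Since
$\ell\tau\le\zeta$,
\[
\ell\tau=\zeta-\mu\sigma\tau^2\ge\zeta-c_2\zeta^2
=\ell d\delta+c_1\delta\zeta\ge\ell(d\delta+c_1\delta\tau).
\]
So $\tG(z)\le z$, and Lemma~\ref{lem:comp}(ii) yields $\ty\le y+\zeta e$.

\medskip\noindent{\em The upper bound on $\ty$ when $M+\zeta>1$.}
Here $1-M<\zeta\le1/3$, so $1-M\le M/2$. By \eqref{mus},
\[
\ell(1-M)\le\tfrac12\mu M^2+(1-M)\sigma\le c_1 .
\]
Because $d+(1-M)^2=1$, this gives
$\ell\delta\le\ell d\delta+c_1\delta\zeta\le\zeta$. Let
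$z=\min\{y+\delta h,e\}$. By \eqref{taylor} and \eqref{pert},
\[
\tG(z)\le y+J(z-y)+\delta e\le y+\delta(Jh+e)=y+\delta h .
\]
Thus $\tG(z)\le z$, and $\ty\le y+\delta h\le y+\zeta e$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let both trees be SPR-MBTs, let $\delta>0$, and assume \eqref{old1} and
\eqref{old2}. Then $\xi_*<1/3$, and \eqref{neweq} has a root in $(0,\xi_*)$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_*$ and note that $\|\xs\|=1-m$. Condition \eqref{old2} gives
$\xi<1-M\le1-m$. Since $\xi$ is the smaller root of \eqref{oldeq}, we have
$2\ell\tilde b\xi\le1-2\ell\delta(1-m)$. Together with $b\le\tilde b+\delta$,
this shows that $2\ell b\xi\le1$. By \eqref{mus}, $\ell b\ge1/M$, so
$2\xi\le M$. Adding $\xi<1-M$ gives $\xi<1/3$.

Next, $\xi>\ell d\delta$ by \eqref{oldeq}, and
$bd(\ell-\sigma)^2\ge bM\mu^2m^2\ge\mu m^2$ by \eqref{mus}. Hence
\begin{equation}\label{c2xi}
c_2\xi=b\ell\xi-\frac{b(\ell-\sigma)^2}{\ell}\,\xi
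<\ell\tilde b\xi+\delta(\ell\xi-\mu m^2).
\end{equation}
We claim that
\begin{equation}\label{claim}
c_1+\ell\xi\le2\ell(1-m)+\mu m^2 .
\end{equation}
For the first term in the maximum defining $c_1$, use $\xi<1-M$ and
$\ell\ge\mu M$:
\[
2\ell(1-m)-\ell\xi+\mu m^2\ge\mu M(1+M-2m)+\mu m^2
=\mu\big[M+(M-m)^2\big]\ge\mu M^2 .
\]
For the second term, use $\sigma\le\ell$:
\[
2\ell(1-m)-2(1-M)\sigma+\mu m^2\ge2\mu M(M-m)+\mu m^2
\ge\mu M^2\ge\frac1b\ge\ell\xi .
\]
This proves \eqref{claim}. Now \eqref{c2xi}, \eqref{claim} and \eqref{oldeq}
imply
\[
\ell d\delta+c_1\delta\xi+c_2\xi^2<\xi .
\]
At $0$ the opposite strict inequality holds, so \eqref{neweq} has a root in
$(0,\xi)$.
\end{proof}

The three steps together give the first theorem.

\begin{theorem}\label{thm1}
Consider an MBT with $\xs<e$, for instance an SPR-MBT, and let the perturbed tree
be any MBT.
\begin{enumerate}
\item[\rm(a)] For every $\delta$,
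\[
|\txs-\xs|\le\frac{4M\delta}{m^2}\,(e-\xs),\qquad\text{and hence}\qquad
\|\txs-\xs\|\le4\theta^2\delta .
\]
\item[\rm(b)] If \eqref{neweq} has a root in $[0,1/3]$, then
\[
\|\txs-\xs\|\le\zeta_*:=
\frac{2\ell d\delta}{1-c_1\delta+\sqrt{(1-c_1\delta)^2-4c_2\ell d\delta}} .
\]
\item[\rm(c)] If $\delta>0$ and the hypotheses of {\rm\cite[Theorem 2.1]{guo}}
hold, then {\rm(b)} applies and $\zeta_*<\xi_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\txs-\xs=y-\ty$, and $\zeta_*$ is the smallest root of \eqref{neweq}.
The three parts are therefore Lemmas~\ref{lem:global}, \ref{lem:local} and
\ref{lem:dom}.
\end{proof}

\subsection{Trees close to criticality}

The gain in passing from \eqref{oldeq} to \eqref{neweq} is that $c_1$ and $c_2$
are controlled by $\ell d$ and $\sigma$ instead of by $\ell$. We now bound these
two quantities in terms of
\begin{equation}\label{gamma}
\gamma=\min_{i,j}\ \max_{0\le r\le n-1}\big[(R/2)^r\big]_{ij}\in[0,1].
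\end{equation}
The number $\gamma$ is a continuous function of $B$, and it is positive when $R$
is irreducible.

\begin{lemma}\label{lem:gamma}
For an SPR-MBT,
\[
\theta\le\gamma^{-1},\qquad 1\le\ell d\le4\theta^2,\qquad
\sigma\le(n-1)\gamma^{-3}.
\]
\end{lemma}

\begin{proof}
Define the matrix $H$ by $Hv=Q(e+\xs,v)$. Then $H\ge J$, $H\ge R/2$ and
$Hy=G(y)=y$. For any $i,j$ there is an $r\le n-1$ with $(H^r)_{ij}\ge\gamma$.
Hence $y_i=(H^ry)_i\ge\gamma y_j$, which proves $\theta\le\gamma^{-1}$. The
bounds on $\ell d$ follow from \eqref{hy}, $b\le1$ and $M\le d\le2M$.

We have $Lp=e-\mu Q(y,y)\le y/m$, so $p\le Hp+y/m$. Iterating this inequality
gives $p\le H^rp+ry/m$ for all $r\ge0$. Let $\pi=\max_k p_k/y_k$ be attained at
$i$. By the definition of $\mu$ there is a $j$ with $p_j=0$, and then
$p\le\pi(y-y_je_j)$. Choosing $r\le n-1$ with $(H^r)_{ij}\ge\gamma$, we obtain
\[
\pi y_i=p_i\le\pi y_i-\pi\gamma y_j+\frac{r y_i}m .
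\]
Therefore $\pi\le(n-1)\theta/(\gamma m)$, and
$\sigma\le\pi M\le(n-1)\theta^2/\gamma\le(n-1)\gamma^{-3}$.
\end{proof}

\begin{theorem}\label{thm2}
Consider a positive regular MBT, and let the perturbed tree be any MBT. Then
\begin{equation}\label{lip}
\|\txs-\xs\|\le4\gamma^{-2}\delta .
\end{equation}
If the unperturbed tree is also supercritical, then
$1\le\ell d\le4\gamma^{-2}$ and
\begin{equation}\label{second}
\|\txs-\xs\|\le\ell d\,\delta+192\,n\gamma^{-7}\delta^2 .
\end{equation}
Neither bound restricts the size of $\delta$.
\end{theorem}

\begin{proof}
In the supercritical case, \eqref{lip} and the bounds on $\ell d$ follow from
Theorem~\ref{thm1}(a) and Lemma~\ref{lem:gamma}.

Suppose next that $\rho(R)\le1$, so that $y=0$. We may assume
$t:=4\gamma^{-2}\delta<1$. Let $v>0$ be the Perron vector of $R$ with $\|v\|=1$.
From $(R/2)^rv\le v$ we get $v\ge\gamma e$. For $z=tv$ we have
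$z_jz_k\ge\frac12t\gamma(z_j+z_k)$, and hence
\[
G(z)\le(1-\tfrac12t\gamma)Rz\le z-\tfrac12t^2\gamma^2e=z-2\delta\|z\|e .
\]
Thus $\tG(z)\le z$ and $\ty\le z$, which proves \eqref{lip}.

It remains to prove \eqref{second}. Put $\kappa=\ell d\ge1$ and
$K=6\kappa(1+2\sigma)$. Lemma~\ref{lem:gamma} gives $K\le48n\gamma^{-5}$. If
$K\delta>1$, then \eqref{lip} yields $\|\txs-\xs\|\le4\gamma^{-2}K\delta^2$,
which is enough. If $K\delta\le1$, let $\zeta=\kappa\delta(1+K\delta)$, so that
$\zeta\le2\kappa\delta\le1/3$. Since $c_1\le\kappa+2\sigma$ and $c_2\le2\sigma$,
\[
c_1\delta\zeta+c_2\zeta^2\le2\kappa\delta^2(\kappa+2\sigma+4\sigma\kappa)
\le\kappa K\delta^2=\zeta-\kappa\delta .
\]
So \eqref{neweq} has a root in $[0,\zeta]$. By Theorem~\ref{thm1}(b),
\[
\|\txs-\xs\|\le\kappa\delta+\kappa K\delta^2
\le\kappa\delta+192\,n\gamma^{-7}\delta^2 .\qedhere
\]
\end{proof}

We add some comments on these bounds.

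\begin{remark}\label{rem:crit}{\rm~
\begin{enumerate}
\item Let $u>0$ be the left Perron vector of $R$ for an SPR-MBT. By
\eqref{basic} and \eqref{Qyy},
\[
(\rho(R)-1)\,u^{\top}y=u^{\top}Q(y,y)\ge\frac m2\,u^{\top}y ,
\]
so $m\le2(\rho(R)-1)$. Under \eqref{old1} and \eqref{old2} we have
$\delta\le\ell d\delta\le\xi_*<m$. Thus the theorem of \cite{guo} can apply only
when $\delta<2(\rho(R)-1)$. In contrast, the proof above shows that
Theorem~\ref{thm1}(b) applies whenever $\delta\le\gamma^5/(48n)$.

\item The relative condition number proposed in \cite{guo} is
$\tilde\kappa=\ell d\,b/\|\xs\|$. If $1<\rho(R)\le5/4$, then
$\|\xs\|=1-m\ge1/2$, and so $\tilde\kappa\le8\gamma^{-2}$. Hence $\tilde\kappa$
stays bounded along every sequence of SPR-MBTs converging to a positive regular
critical tree. This is the behavior observed in \cite{guo}.

\item If $a>0$, the coefficient $\ell d$ in \eqref{second} cannot be lowered.
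Choose $j$ with $y_j=M$, and for small $\delta$ take
$\widetilde B=B+\delta e(e_j\otimes e_j)^{\top}$ and $\tilde a=a-\delta e$. The
vector $w=\ty-y$ is $O(\delta)$ and satisfies
$Lw=\delta\psi(\ty_j)e-Q(w,w)$. Therefore $w=\delta d\,h+O(\delta^2)$.
\end{enumerate}}
\end{remark}

\subsection{A perturbation bound without irreducibility}

The constants in Theorem~\ref{thm2} grow as $R$ approaches a reducible matrix.
We now derive a bound that involves neither $\gamma$ nor $L$. Let $f^r$ be the
$r$-fold composition of $f$. The vector $f^r(0)$ lists the probabilities of
extinction within $r$ generations, and $f^1(0)=a$. We assume
\begin{equation}\label{alpha}
f^r(0)\ge\alpha e\qquad\text{for some integer }r\ge1\text{ and some }\alpha>0 .
\end{equation}
Since $f^r(0)$ increases to $\xs$, such $r$ and $\alpha$ exist if and only if
$\xs>0$. Condition \eqref{old2} also requires $\xs>0$. Put $N=2^n-1$.

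The maps $f$ and $\tilde f$ fix $e$ and are $2$-Lipschitz on $[0,1]^n$. By
\eqref{pert}, for $z\in[0,1]^n$ the numbers $E_j=\|\tilde f^j(z)-f^j(z)\|$
satisfy $E_j\le2E_{j-1}+\delta\min\{1,2^j\|e-z\|\}$. Consequently
\begin{equation}\label{iter}
\|\tilde f^r(z)-f^r(z)\|\le2^r\delta\,\min\{1,\ r\|e-z\|\}.
\end{equation}

The next lemma is the main step. Raising $\xs$ to a power slightly below $1$
produces a strict supersolution, with a margin of order $y_i^2$ in row $i$. We
give up the rows in which this margin is too small, and cut at a gap between the
entries of $y$.

\begin{lemma}\label{lem:holder}
Under \eqref{alpha}, every perturbed MBT satisfies
\[
D:=\max_i(\txs_i-\xs_i)\le2^{r+4}\alpha^{-1}(\alpha\delta)^{1/N}.
\]
\end{lemma}

\begin{proof}
We may assume $D>0$; note that $D\le M$. Number the phases so that
$y_1\le\dots\le y_n=M$. Put $t=D/(2M)\le1/2$ and $s=1-t$, and define $w$ by
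$w_i=(\xs_i)^s$. The weighted arithmetic-geometric mean inequality gives
\[
\xs\le w\le\xs+ty .
\]

Let $F=f^r$. Each $F_i$ is a polynomial whose coefficients are nonnegative and
sum to $1$, and whose constant term is at least $\alpha$. Choose one of its
monomials at random, using the coefficients as probabilities, and let
$X\in(0,1]$ be the value of that monomial at $\xs$. Then
\[
\mathbb{E}X=\xs_i,\qquad \mathbb{E}X^s=F_i(w),\qquad \mathbb{P}(X=1)\ge\alpha .
\]
Let $T$ be the tangent line at $\xs_i$ to the concave function $q\mapsto q^s$.
We have $T(X)\ge X^s$, $\mathbb{E}\,T(X)=w_i$, and
\[
T(1)-1=\int_{\xs_i}^1st\,q^{s-2}(1-q)\,dq\ge\frac{st}2\,y_i^2\ge\frac t4\,y_i^2 .
\]
It follows that
\begin{equation}\label{gain}
F_i(w)\le w_i-\frac{\alpha t}4\,y_i^2,\qquad i=1,\dots,n .
\end{equation}

We claim that
\begin{equation}\label{nogap}
\frac{\alpha t}4\,y_{k+1}^2<2^r(y_k+r\delta M),\qquad k=1,\dots,n-1 .
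\end{equation}
Suppose that \eqref{nogap} fails for some $k$. Define $z_i=1$ for $i\le k$ and
$z_i=w_i$ for $i>k$. Then $\|z-w\|\le y_k$ and $\|e-z\|\le M$. Since $F$ is
$2^r$-Lipschitz, \eqref{iter} and \eqref{gain} give, for $i>k$,
\[
\tilde f^r_i(z)\le F_i(w)+2^r(y_k+r\delta M)\le w_i=z_i .
\]
For $i\le k$ the inequality $\tilde f^r_i(z)\le z_i$ is trivial. Hence
$\txs=\lim_{j\to\infty}\tilde f^{rj}(0)\le z$, and so $D\le\max\{y_k,tM\}$. But
the failure of \eqref{nogap} also gives $y_k\le ty_{k+1}^2\le tM$. Thus
$D\le tM=D/2$, which is absurd. This proves the claim.

Now rescale by putting
\[
u_k=\frac{\alpha t}{2^{r+3}}\,y_k,\qquad u=u_n=\frac{\alpha D}{2^{r+4}},\qquad
\omega=\alpha\delta u\le1 .
\]
Inequality \eqref{nogap} becomes $2u_{k+1}^2<u_k+r\delta u$. As $\delta\le2$ and
$D\le1$,
\[
(r\delta u)^2=\frac{r^2\delta D}{2^{r+4}}\,\omega\le\omega .
\]
Moreover, $Dy_1^2\le4M^2\delta$. This is trivial if $y_1=0$, and otherwise it is
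Theorem~\ref{thm1}(a). Therefore $u_1^2\le4\delta u^2/D\le\omega$. If
$u_k\le\omega^{2^{-k}}$ for some $1\le k<n$, then
\[
2u_{k+1}^2<\omega^{2^{-k}}+\omega^{1/2}\le2\omega^{2^{-k}} .
\]
By induction, $u^{2^n}\le\omega=\alpha\delta u$. Thus
$u\le(\alpha\delta)^{1/N}$, which is the assertion.
\end{proof}

For the matching lower bound we close a chain of critical equations into a
cycle. For $0<\alpha\le1/4$ and $0\le\eta\le1/4$, let $\mathcal{T}_\eta$ be the
MBT with QVE
\begin{equation}\label{cycle}
\begin{aligned}
x_1&=(\tfrac12-\eta)+\tfrac12x_1^2+\eta x_n^2,\\
x_k&=\alpha+\alpha x_k^2+(1-2\alpha)x_{k-1}x_k,\qquad k=2,\dots,n .
\end{aligned}
\end{equation}
It satisfies $a\ge\alpha e$, and the coefficient matrices of $\mathcal{T}_\eta$
and $\mathcal{T}_{\eta'}$ are at distance $|\eta-\eta'|$. Write $y(\eta)$ for its
survival probability.

\begin{lemma}\label{lem:cycle}
We have $y(0)=0$. For $\eta>0$ the tree $\mathcal{T}_\eta$ is an SPR-MBT, and
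\[
\|y(\eta)\|\ge\min\Big\{\frac12,\ \frac{(12\alpha\eta)^{1/N}}{4\alpha}\Big\}.
\]
\end{lemma}

\begin{proof}
In terms of $y$, the system \eqref{cycle} reads
\begin{equation}\label{cycley}
y_1^2=2\eta\,y_n(2-y_n),\qquad
\alpha y_k^2=(1-2\alpha)(1-y_k)\,y_{k-1}\quad(k\ge2).
\end{equation}
This gives $y(0)=0$. For $\eta>0$, the matrix $R-I$ is a weighted cyclic
permutation matrix with weights $2\eta,1-2\alpha,\dots,1-2\alpha$. So $R$ is
irreducible, $\rho(R)>1$, and $y>0$.

Suppose $\|y\|\le1/2$, and put $v_k=4\alpha y_k$. Then \eqref{cycley} gives
$v_k^2\ge v_{k-1}$ for $k\ge2$, and $v_1^2\ge12\alpha\eta v_n$. Hence
$v_n^{2^n}\ge12\alpha\eta v_n$, that is, $v_n\ge(12\alpha\eta)^{1/N}$.
\end{proof}

These two lemmas determine the worst case.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[\rm(a)] Consider any MBT satisfying \eqref{alpha}, and let the perturbed
tree be any MBT. Then
\[
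\|\txs-\xs\|\le2^{r+5}\,\alpha^{-1}(\alpha\delta)^{1/(2^n-1)} .
\]
In particular, the constant $2^{r+5}$ can be taken to be $64$ when
$a\ge\alpha e$.
\item[\rm(b)] Let $n\ge1$, $0<\alpha\le1/4$ and $0<\varepsilon\le2$. Let $\Omega$
be the supremum of $\|\txs-\xs\|$ over all pairs of MBTs with $n$ phases such
that $a\ge\alpha e$, $\tilde a\ge\alpha e$ and $\delta\le\varepsilon$. Then
\[
\tfrac14\,\Phi\le\Omega\le64\,\Phi,\qquad
\Phi=\min\big\{1,\ \alpha^{-1}(\alpha\varepsilon)^{1/(2^n-1)}\big\}.
\]
The same holds if both trees are required to be SPR-MBTs.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $n=1$, then $\xs=\min\{1,(1-b)/b\}$ is a $4$-Lipschitz function of $b$,
and the claim follows. Let $n\ge2$, so that $N\ge3$. If $\delta>\alpha/2^{r+1}$,
then
\[
(\alpha\delta)^{1/N}\ge(\alpha/2^{r+1})^{2/N}\ge\alpha/2^{r+1},
\]
and the asserted bound exceeds $1$. If $\delta\le\alpha/2^{r+1}$, then
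\eqref{iter} gives $\tilde f^r(0)\ge\frac12\alpha e$. Lemma~\ref{lem:holder}
bounds $\txs-\xs$ from above. The same lemma, with the two trees interchanged and
$\alpha/2$ in place of $\alpha$, bounds $\xs-\txs$ from above.

(b) The upper bound is (a) with $r=1$. For the lower bound, compare the SPR-MBTs
$\mathcal{T}_\eta$ and $\mathcal{T}_{\eta'}$, where $\eta=\varepsilon/8$ and
$0<\eta'<\eta$. By (a), $y(\eta')\to y(0)=0$ as $\eta'\to0$. Hence
$\Omega\ge\|y(\eta)\|\ge\frac14\Phi$ by Lemma~\ref{lem:cycle}.
\end{proof}

\begin{remark}{\rm
Without \eqref{alpha} the extinction probability need not even be continuous.
The QVE $x_1=\delta+(1-\delta)x_1x_2$, $x_2=1$ has minimal solution
$(0,1)^{\top}$ for $\delta=0$, and minimal solution $e$ for every
$\delta\in(0,1]$.}
\end{remark}

\section{Examples}\label{sec:ex}

We examine the sharpness of Theorems~\ref{thm1} and \ref{thm2} on two families.
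All statements below are derived analytically.

\begin{example}\label{ex1}{\rm
Let $n=1$ and $B=b\in(1/2,1]$. Then
\[
y=2-\frac1b,\qquad \ell=\frac1{2b-1},\qquad \ell d=\frac1{b^2},\qquad
\sigma=c_2=0,\qquad c_1=\frac1b .
\]
Theorem~\ref{thm1}(b) gives
\[
\zeta_*=\frac{\delta}{b(b-\delta)}\qquad\text{for }\ \delta\le\frac{b^2}{3+b}.
\]
When $\widetilde B=b-\delta\ge1/2$, this is exactly $\txs-\xs$, so the bound is
attained. The admissible range contains $[0,1/14]$ for every $b$. By
Remark~\ref{rem:crit}, the bound $\xi_*$ is available only if
$\delta<2(2b-1)$.}
\end{example}

\begin{example}\label{ex2}{\rm
Fix $n\ge2$ and $\alpha=1/4$, and let $\eta\to0$ in \eqref{cycle}. Then
$y(\eta)\to0$, and \eqref{cycley} shows that $y_1<\dots<y_n$ for small $\eta>0$.
Hence $m=y_1$, $M=y_n$ and $\theta\to\infty$. Perturb $\mathcal{T}_\eta$ to
$\mathcal{T}_0$, so that $\delta=\eta$. The true change and the bound of
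Theorem~\ref{thm1}(a) are
\[
\|\txs-\xs\|=y_n,\qquad
4\theta^2\delta=\frac{4\eta y_n^2}{y_1^2}=\frac{2y_n}{2-y_n}.
\]
Their ratio tends to $1$. So neither the factor $4$ nor the exponent $2$ in
$4\theta^2\delta$ can be reduced.

In this family $\rho(R)\to1$, but $\ell d$ is unbounded. Indeed, by
\eqref{second} the Lipschitz constant of the continuous curve $y(\cdot)$ at a
point $\eta>0$ is at most the value of $\ell d$ for $\mathcal{T}_\eta$. If
$\ell d$ were bounded as $\eta\to0$, we would have $\|y(\eta)\|=O(\eta)$,
contrary to Lemma~\ref{lem:cycle}. Thus the boundedness observed in \cite{guo}
can fail when the limiting critical tree is reducible.}
\end{example}

\section{Conclusions}\label{sec:concl}

We have replaced the perturbation bound of \cite{guo} by a smaller one with a
larger range of validity. For positive regular trees, the extinction probability
obeys a Lipschitz bound for perturbations of any size, and neither that bound nor
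the condition number deteriorates at an irreducible critical tree. Without
irreducibility, but with death probabilities at least $\alpha\in(0,1/4]$, the
optimal modulus of continuity is $\min\{1,\alpha^{-1}(\alpha\delta)^{1/(2^n-1)}\}$
up to absolute constants. We do not claim that the second order coefficient in
\eqref{second}, or the dependence on $r$ in Theorem~\ref{thm3}(a), is optimal.

\begin{thebibliography}{99}
\bibitem{athreya} K.~B. Athreya and P.~E. Ney, {\em Branching Processes},
Springer, 1972.

\bibitem{bean} N.~G. Bean, N. Kontoleon and P.~G. Taylor, Markovian trees:
properties and algorithms, {\em Ann. Oper. Res.} 160 (2008), 31--50.

\bibitem{ekl} J. Esparza, S. Kiefer and M. Luttenberger, Computing the least
fixed point of positive polynomial systems, {\em SIAM J. Comput.} 39 (2010),
2282--2335.

\bibitem{esy12} K. Etessami, A. Stewart and M. Yannakakis, Polynomial time
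algorithms for multi-type branching processes and stochastic context-free
grammars, arXiv:1201.2374, 2012.

\bibitem{esy13} K. Etessami, A. Stewart and M. Yannakakis, Stochastic
context-free grammars, regular languages, and Newton's method, arXiv:1302.6411,
2013.

\bibitem{guo} P.-C. Guo, Y.-F. Cai, J. Qian and S.-F. Xu, Perturbation analysis
of the extinction probability of a Markovian binary tree, arXiv:1406.7462, 2014.

\bibitem{newton} S. Hautphenne, G. Latouche and M.-A. Remiche, Newton's
iteration for the extinction probability of a Markovian binary tree,
{\em Linear Algebra Appl.} 428 (2008), 2791--2804.

\bibitem{perron} B. Meini and F. Poloni, A Perron iteration for the solution of
a quadratic vector equation arising in Markovian binary trees,
{\em SIAM J. Matrix Anal. Appl.} 32 (2011), 248--261.

\bibitem{kalyani} M. Najafi Kalyani and F. Poloni, Accuracy and componentwise
accuracy in multilinear PageRank, arXiv:2506.18356, 2025.

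\bibitem{poloni} F. Poloni, Quadratic vector equations,
{\em Linear Algebra Appl.} 438 (2013), 1627--1644.
\end{thebibliography}

\end{document}
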